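# Exact Divergences and Equilibria of Generative Adversarial Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative adversarial ranking nets (GARNet) train a generator against a ranker on lists of user preferences. The main theorem of Yao et al. (2024) shows that, for full preferences, a surrogate of the ranker's objective is a divergence from a user-preferred mixture. We extend that theorem to the listwise objectives themselves, including ListNet, ListMLE and RankNet, and to every distribution of lists of bounded length. The value of the optimal ranker has a unique minimizing distribution. For these losses, the excess value dominates the squared total variation distance to that distribution, with a constant that is asymptotically optimal for ListNet. We then identify the minimizer for GARNet's own loss. It is a thresholded version of the intended mixture, and the two can be almost mutually singular. A small change of the loss restores the intended mixture exactly. Finally, for uniformly sampled lists of length $l$, the learnable distributions of full support are precisely those whose density is a polynomial of degree below $l$ in the rank.

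**Keywords:** Generative Adversarial Network, Adversarial Ranking, Listwise Loss, Divergence, Partial Preferences

## 1. Introduction

Generative adversarial networks (Goodfellow et al., 2014) are usually justified by a divergence: the value attained by the best critic is smallest exactly when the generator matches its target. Yao et al. (2024) brought this approach to preference data. In their GARNet, a ranker learns to order a list of real samples and to place a generated sample last, while the generator tries to move its sample to the front.

Their main theorem concerns $T$ ordered classes with distributions $P_1,\dots,P_T$ and a mixture $P_u=\sum_i q_iP_i$. Let $f$ be concave, bounded above and differentiable at $0$, with $f(0)=0$ and $f'(0)>0$. Theorem 4 of Yao et al. (2024) says that

$$D_f(P_u,P_g)=\sup_R\ \mathbb E_{s^i\sim P_i,\ x_g\sim P_g}\Big[f\Big(\sum_{i=1}^Tq_iR(s^i)-R(x_g)\Big)\Big]\tag{1}$$

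is nonnegative and vanishes exactly when $P_g=P_u$.

This guarantee has three limitations. (1) GARNet is trained with the ListNet loss (Cao et al., 2007), which their Proposition 5 relates to Eq. (1) only through an approximation with no error bound. (2) The theorem gives no rate at which a small objective forces $P_g$ towards the target. (3) Every list must contain every class, so the learned distribution is not identified for partial preferences.

The argument for Eq. (1) relies on a constant ranker being optimal at the target. A ranker that must also order the real samples need not be constant at equilibrium. Neither the optimal value nor the target is then known in advance. We recover both from one concave maximization, in which the generated sample has score $0$ and real samples may not score higher. Our contributions are as follows.

- We prove that every regular listwise loss defines an exact divergence from a unique distribution $P^*$, with an explicit lower bound, for any distribution of lists (Theorem 3). The theorem of Yao et al. is the case $\Lambda=0$ of this result (Corollary 4).
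- We compute $P^*$ for ListNet with full preferences (Theorem 7). It differs from $P_u$ unless $q$ is uniform, which corrects the conclusion drawn from the approximation. It equals the top class once the score gap is at least $\log2$, whereas the earlier result needs the gap to tend to infinity. A modified loss has target exactly $P_u$, with a bound independent of $T$ (Remark 9).
- We obtain the same thresholded form for partial preferences and for continuous properties, without discretization. We also characterize the learnable distributions of full support (Theorems 11 and 12, Corollary 13).

## 2. Background and Problem Statement

We begin with the closest earlier results and then define the game.

### 2.1 Divergences Defined by a Critic

Jolicoeur-Martineau (2020) proved the case $T=1$ of the theorem above. Both that proof and the proof of Yao et al. (2024) perturb a constant critic by a small multiple of an indicator function. We use the same perturbation around a nonconstant ranker. Lin et al. (2017) had earlier used a ranker as the critic, with the data distribution as the target.

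Liu et al. (2017) studied general adversarial divergences on compact metric spaces. They proved that minimizers exist and that minimizing sequences converge weakly to the set of minimizers. For ranking losses we obtain uniqueness and a rate in total variation on an arbitrary measurable space.

Asokan and Seelamantula (2020) showed that pointwise losses with positive and negative data lead to signed mixtures as optimal generators, treating nonnegativity with Lagrange multipliers. Listwise losses couple the scores of different samples, so they cannot be optimized pointwise. The thresholding that we derive resembles sparsemax (Martins and Astudillo, 2016).

### 2.2 Our Problem: The Distribution Learned by Adversarial Ranking

Let $\mathcal X$ be a measurable space. A preference is a random list $s=(s^1,\dots,s^l)$, best item first, whose length satisfies $1\le l\le L$. Its distribution $\mathcal S$ is arbitrary: lengths may vary, items may be dependent, and annotators may be noisy or disagree. A ranker is a bounded measurable function $R:\mathcal X\to\mathbb R$, and $R(s)=(R(s^1),\dots,R(s^l))$.

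A *ranking loss* specifies, for each length $l$, a function $\Phi(r_0,r_1,\dots,r_l)$ on $\mathbb R^{l+1}$, where $r_0$ is the score of the generated sample. Following the sign convention of GARNet, the ranker maximizes it. We require $\Phi$ to be concave, bounded above, invariant under adding a constant to all scores, and normalized by $\Phi(0)=0$. With $x_g\sim P_g$ independent of $s\sim\mathcal S$, put

$$J(R,P_g)=\mathbb E\,\Phi\big(R(x_g),R(s)\big),\qquad V(P_g)=\sup_RJ(R,P_g).\tag{2}$$

We ask whether $V-\inf V$ is a divergence from some distribution $P^*$, meaning that it vanishes exactly at $P_g=P^*$, and what $P^*$ is.

**Example.** Let $t=(t_0,\dots,t_l)$ be the softmax of the score vector prescribed for length $l$. Up to a constant, the ranker objective of GARNet is Eq. (2) with

$$\Phi(r)=\sum_{j=0}^lt_jr_j-\log\frac{\sum_{j=0}^le^{r_j}}{l+1}.\tag{3}$$

Yao et al. use *arithmetic scores*: $a+(l-j)d$ for position $j\ge1$, with $d>0$, and $b$ for the generated sample. Their analysis takes the limit $t_0=0$, which we also allow. Their experiments take $a-b=10$.

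Table 1: Main notation.

| Notation | Meaning |
|---|---|
| $\mathrm{TV}(P,Q)$ | $\sup_B\lvert P(B)-Q(B)\rvert$, also for signed measures |
| $m$ | $\mathbb E\sum_{j=1}^l\delta_{s^j}$, the measure of listed items |
| $\mathcal R$ | rankers with $-\Lambda\le R\le0$ |
| $F(R)$, $Q_R$ | capped objective and its normalized gradient, Eq. (6) |
| $P^*$ | minimizer of $V$ |

## 3. Adversarial Ranking with a General Loss

### 3.1 Regular Losses

**Definition 1 (Regular loss)** *A ranking loss is regular if there are $c>0$, $\alpha_0>0$, $\Lambda\in[0,\infty]$ and a function $\omega\ge0$ with $\omega(\alpha)\to0$ as $\alpha\downarrow0$, such that the following conditions hold for every length. First,*

- *(R1) $\Phi(0,\max(r,-\Lambda))\ge\Phi(0,r)$ for all $r\in(-\infty,0]^l$, with the maximum taken coordinatewise.*

*Second, whenever $r\in\mathbb R^{l+1}$ has $r_0=0$ and $-\Lambda\le r_j\le0$, and $v\in\{0,1\}^{l+1}$, and $0<\alpha\le\alpha_0$:*

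- *(R2) $\Phi$ is differentiable at $r$, $\partial_0\Phi(r)\le-c$, and $\Phi(r+\alpha v)\ge\Phi(r)+\alpha\nabla\Phi(r)\cdot v-\alpha\omega(\alpha)$;*
- *(R3) $\Phi(r+\alpha v-\lambda e_0)\ge\Phi(r+\alpha v)$ for all finite $\lambda\in[0,\Lambda]$, where $e_0=(1,0,\dots,0)$.*

Thus the ranker needs a score range of at most $\Lambda$, and within this range it gains by lowering a generated sample from the top. Define

$$\Gamma(\delta)=\sup_{0<\alpha\le\alpha_0}\alpha\big(c\delta-\omega(\alpha)\big),\qquad\delta\ge0.\tag{4}$$

This function is continuous, nondecreasing, and positive for $\delta>0$.

**Lemma 2** *The following ranking losses are regular. The formulas for $\Gamma$ refer to $0\le\delta\le1$.*

*(i) The loss $\Phi(r)=f(\sum_iq_ir_i-r_0)$ of Eq. (1), with $\Lambda=0$.*

*(ii) Any twice continuously differentiable ranking loss that is nonincreasing in $r_0$, has $\partial_0\Phi\le-c$ when $r_0\ge\max_jr_j$, and has $-v^\top\nabla^2\Phi\,v\le K$ everywhere for all $v\in\{0,1\}^{l+1}$. Here $\Lambda=\infty$ and $\Gamma(\delta)=c^2\delta^2/(2K)$.*

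*(iii) The ListNet loss (3), provided that*

$$t_{\min}>0\quad\text{and}\quad\varepsilon\,(L+14)\big(1+\log(1/t_{\min})\big)\le1,\tag{5}$$

*where $\varepsilon$ is the largest $t_0$ and $t_{\min}$ the smallest $t_j$, $j\ge1$, over all lengths. Here $\Lambda=\log(1/t_{\min})$, $c=\frac1{L+1}-\varepsilon$ and $\Gamma(\delta)=2c^2\delta^2$.*

**Proof** (i) For $z\le0$ we have $f(z)\le f'(0)z\le0$, which gives (R1). Condition (R2) concerns only $r=0$, and holds with $c=f'(0)$ by differentiability. Condition (R3) is trivial.

(ii) Condition (R1) is trivial and (R3) follows from monotonicity. Taylor's theorem gives (R2) with $\omega(\alpha)=K\alpha/2$. Take $\alpha_0=c/K$.

(iii) Condition (5) gives $c>0$. Let $w=\mathrm{softmax}(r)$. Then $\nabla\Phi=t-w$ and $-v^\top\nabla^2\Phi\,v=\mathrm{Var}_w(v)\le1/4$. If $r_0$ is the largest score, then $w_0\ge1/(L+1)$. Hence (R2) holds with $\omega(\alpha)=\alpha/8$, and we take $\alpha_0=4c$.

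If $r_0=0$ and $r_j\le-\Lambda$, then $\partial_j\Phi\ge t_{\min}-e^{-\Lambda}=0$. This gives (R1).

At a point $r'=r+\alpha v$ as in (R3), we have $1/w_0\le1+Le^{4/(L+1)}\le L+14$, because $e^x\le1+3.2x$ on $[0,2]$. Since $1-e^{-\lambda}\ge\lambda/(1+\lambda)$,

$$\Phi(r'-\lambda e_0)-\Phi(r')=-t_0\lambda-\log\big(1-w_0(1-e^{-\lambda})\big)\ge\lambda\Big(\frac{w_0}{1+\Lambda}-\varepsilon\Big)\ge0.\qquad\blacksquare$$

Condition (5) holds for arithmetic scores with $a-b=10$, $L\le10$ and $d\le5$, which covers the settings reported by Yao et al. Indeed $\varepsilon\le e^{-10}$ and $\Lambda\le45+\log11$, so the product in (5) is below $0.06$.

Part (ii) covers ListNet with $t_0=0$. After subtracting constants, it also covers ListMLE (Xia et al., 2008) and RankNet (Burges et al., 2005) with the generated sample ranked last:

$$\sum_{i=1}^l\Big[r_i-\log\Big(e^{r_0}+\sum_{j=i}^le^{r_j}\Big)\Big],\qquad\sum_{1\le i<j\le l}\log\sigma(r_i-r_j)+\sum_{i=1}^l\log\sigma(r_i-r_0),$$

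where $\sigma$ is the sigmoid. Both have $c=1/2$. Applying the variance bound to each summand gives $K=L/4$ and $K=(L+1)^2/16$, respectively.

### 3.2 The Divergence Defined by the Ranker

For any ranker $R$ define $F(R)$, and for $R\in\mathcal R$ define $c_R$ and $Q_R$, by

$$F(R)=\mathbb E\,\Phi(0,R(s)),\qquad c_R=-\mathbb E\,\partial_0\Phi(0,R(s)),\qquad Q_R=\frac1{c_R}\,\mathbb E\sum_{j=1}^l\partial_j\Phi(0,R(s))\,\delta_{s^j}.\tag{6}$$

We have $c_R\ge c$. By translation invariance the partial derivatives of $\Phi$ sum to zero, so $Q_R$ is a finite signed measure of total mass one. We write $Q_0$ for the case $R\equiv0$, and $F^*=\sup_{R\in\mathcal R}F(R)$.

**Theorem 3 (Exact divergence of adversarial ranking)** *Let $\Phi$ be regular and let $\mathcal S$ be any distribution of lists.*

*(a) $V$ has exactly one minimizer $P^*$ among all probability measures. Moreover, $V(P^*)=F^*$ and*

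$$V(P_g)-V(P^*)\ \ge\ \Gamma\big(\mathrm{TV}(P^*,P_g)\big)\quad\text{for every }P_g.\tag{7}$$

*(b) If $R_n\in\mathcal R$ and $F(R_n)\to F^*$, then $\mathrm{TV}(Q_{R_n},P^*)\to0$.*

*(c) A ranker $R\in\mathcal R$ maximizes $F$ over $\mathcal R$ if and only if $Q_R$ is a probability measure concentrated on $\{R=0\}$. In that case $Q_R=P^*$ and $R$ maximizes $J(\cdot,P^*)$. Such a ranker exists if $\Lambda<\infty$.*

*(d) If a ranker $R$ maximizes $J(\cdot,P_g)$ and $P_g$ is concentrated on $\{R=\sup R\}$, then $P_g=P^*$.*

*(e) If $m\ll P^*$, then $P^*=Q_0$.*

The proof has five steps.

#1 Bound $V(P_g)-F(R)$ from below in terms of $\mathrm{TV}(Q_R,P_g)$.

#2 Find a finitely additive distribution whose value is at most $F^*$.

#3 Show that it is countably additive and is the unique minimizer.

#4 Show that it is concentrated where nearly optimal rankers are nearly zero.

#5 Characterize the optimal rankers.

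Appendix A gives the full argument. Part (d) shows that $P^*$ is also the only possible equilibrium for a generator that maximizes its expected score.

**Corollary 4** *The function $D_f$ of Eq. (1) satisfies $D_f(P_u,P_u)=0$ and $D_f(P_u,P_g)\ge\Gamma(\mathrm{TV}(P_u,P_g))$, even if the samples $s^i\sim P_i$ are dependent.*

**Proof** By Lemma 2(i), $\mathcal R=\{0\}$. Thus $F^*=0$ and $P^*=Q_0=P_u$. ■

Allowing unbounded integrable rankers preserves the lower bound, and Jensen's inequality keeps the value at $P_u$ equal to zero. Theorem 3 therefore contains the theorem of Yao et al.

**Corollary 5** *For ListNet under condition (5), and for every $\mathcal S$ and $P_g$,*

$$V(P_g)-V(P^*)\ge2\Big(\frac1{L+1}-\varepsilon\Big)^2\mathrm{TV}(P^*,P_g)^2.$$

*For $\varepsilon=0$ and even $L$, the constant $2/(L+1)^2$ cannot be replaced by any number larger than $2/(L(L+2))$.*

**Proof** The inequality follows from Eq. (7) and Lemma 2(iii).

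For sharpness, take $\mathcal X=\{1,\dots,L\}$, the fixed list $(1,\dots,L)$, $t_0=0$ and $t_j=1/L$. Then $Q_0$ is uniform, so $P^*=Q_0$ and $V(P^*)=0$ by Theorem 3(c). Let $P_g$ spread masses $\frac12\pm\delta$ uniformly over two halves of $\mathcal X$. Then $\mathrm{TV}(P^*,P_g)=\delta$.

By concavity, symmetry and translation invariance, it suffices to consider rankers equal to $\pm z$ on the two halves. With $c=1/(L+1)$,

$$\begin{aligned}J&=-\log\cosh z-(\tfrac12+\delta)\log(1+c\tanh z)-(\tfrac12-\delta)\log(1-c\tanh z)\\&=-\tfrac12(1-c^2)z^2-2c\delta z+O(|z|^3).\end{aligned}$$

This function is concave in $z$, so its maximum is $(2c^2/(1-c^2)+o(1))\delta^2$ as $\delta\to0$. Finally, $2c^2/(1-c^2)=2/(L(L+2))$. ■

We call a distribution *learnable from* $\mathcal S$ if it equals $P^*$ for some regular loss.

**Proposition 6** *Suppose all lists have length $l$, and let $M_j$ be the distribution of $s^j$. A distribution $Q$ with $m\ll Q$ is learnable if and only if $Q=\sum_j\kappa_jM_j$ for some real $\kappa_j$.*

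*For any distribution $Q$ of this form, choose $\beta>0$ with $1+\beta\kappa_j\ge0$ for all $j$. The loss*

$$\Phi(r)=\sum_{j=1}^l\frac{1+\beta\kappa_j}{\beta+l}\,r_j-\log\frac{\beta e^{r_0}+\sum_{j=1}^le^{r_j}}{\beta+l}\tag{8}$$

*satisfies $V(Q)=0$ and $V(P_g)\ge2\big(\frac\beta{\beta+l}\big)^2\mathrm{TV}(Q,P_g)^2$.*

**Proof** Necessity follows from Theorem 3(e), since $Q_0$ is a linear combination of the $M_j$.

Conversely, comparing total masses gives $\sum_j\kappa_j=1$. The linear coefficients in Eq. (8) therefore form a probability vector, and Eq. (8) is a ranking loss. Lemma 2(ii) applies with $c=\beta/(\beta+l)$ and $K=1/4$. Since $\nabla\Phi(0)=c\,(-1,\kappa_1,\dots,\kappa_l)$, we have $Q_0=Q$. Now apply Theorem 3(c) and (a). ■

## 4. Preferences w.r.t. a Discrete Property

In this section, $P_1,\dots,P_T$ are concentrated on disjoint classes $\mathcal X_1,\dots,\mathcal X_T$, listed from best to worst. Unless stated otherwise, the loss is ListNet under condition (5), with $t_1\ge\dots\ge t_l$.

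### 4.1 Given Full Preferences

Here $l=L=T\ge2$ and $s^i\sim P_i$. The intended distribution is $P_u=\sum_iq_iP_i$ with $q_i=t_i/(1-t_0)$.

**Theorem 7 (Distribution learned from full preferences)** *Let $\tau$ be the unique solution of $\sum_{i=1}^T(t_i-\tau)_+=\tau-t_0$. Then*

$$P^*=\sum_{i=1}^T\frac{(t_i-\tau)_+}{\tau-t_0}\,P_i,\tag{9}$$

*and an optimal ranker is $R^*=\min\{0,\log(t_i/\tau)\}$ on $\mathcal X_i$.*

**Proof** The function $x\mapsto\sum_{i\ge1}(t_i-x)_+-(x-t_0)$ is continuous and strictly decreasing. Condition (5) gives $t_0<1/(T+1)$, hence $t_1>t_0$. The function is therefore positive at $t_0$ and negative at $t_1$, so $t_0<\tau<t_1$.

Extend $R^*$ by $-\Lambda$ outside the classes. Then $R^*\in\mathcal R$, and almost surely

$$1+\sum_{i=1}^Te^{R^*(s^i)}=1+\frac{\sum_{i\ge1}\min(t_i,\tau)}\tau=1+\frac{(1-t_0)-(\tau-t_0)}\tau=\frac1\tau.\tag{10}$$

The softmax weights at $(0,R^*(s))$ are thus $w_0=\tau$ and $w_i=\min(t_i,\tau)$. Since $\nabla\Phi=t-w$, the measure $Q_{R^*}$ is the right side of Eq. (9). It is a probability measure concentrated on $\{R^*=0\}$, so Theorem 3(c) applies. ■

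**Corollary 8** *(i) $P^*=P_u$ if and only if $q$ is uniform.*

*(ii) $P^*=P_1$ if and only if $2t_2\le t_1+t_0$. For arithmetic scores, $d\ge\log2$ is sufficient, and it is necessary when $t_0=0$.*

*(iii) For arithmetic scores, $P^*$ gives mass to fewer than $1+\sqrt{2/d}$ classes. If also $T\ge1/d$, then $\mathrm{TV}(P^*,P_u)\ge1-1.6\,(d+\sqrt{2d})$.*

**Proof** (i) If $P^*=P_u$, then $(1-t_0)q_i-\tau=(\tau-t_0)q_i$, so $q_i=\tau/(1-\tau)$ for all $i$. The converse is immediate from Eq. (9).

(ii) $P^*=P_1$ means $t_2\le\tau$. Equivalently, the decreasing function in the previous proof is nonnegative at $t_2$, that is, $t_1-t_2\ge t_2-t_0$.

(iii) Let $k$ be the last index with $t_k>\tau$. For $i\le k$ we have $t_i/\tau>e^{d(k-i)}\ge1+d(k-i)$. Hence

$$1\ge\sum_{i=1}^k(t_i/\tau-1)>dk(k-1)/2,$$

which gives $k<1+\sqrt{2/d}$. If $T\ge1/d$, then $q_1=(1-e^{-d})/(1-e^{-Td})\le1.6d$. The first $k$ classes have mass one under $P^*$ and at most $kq_1$ under $P_u$. ■

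Part (ii) replaces the limit $d\to\infty$ in Corollary 7 of Yao et al. (2024) by an exact finite threshold. Part (iii) shows that the distance from $P_u$ can approach its maximum value.

**Example.** For $T=10$, $d=0.1$ and $t_0=0$, the weights of $P^*$ are approximately $(0.443,0.306,0.182,0.069,0,\dots,0)$. Those of $P_u$ begin $(0.151,0.136,0.123,0.112)$. The total variation distance is about $0.52$.

**Remark 9** *The approximation of Yao et al. evaluates the loss at a ranker that reproduces the prescribed scores, up to a shift, on every list. No such ranker exists when $P_g=P_u$, because a point cannot have both the score of its class and the bottom score.*

*Proposition 6 repairs the loss. Take $\kappa=q$ and $\beta=T$: use the targets $\frac12(q_i+\frac1T)$ and add $\log T$ to the logit of the generated sample. Then*

$$V(P_u)=0,\qquad V(P_g)\ge\tfrac12\,\mathrm{TV}(P_u,P_g)^2$$

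*for every $T$, even if the classes overlap. These two operations are familiar in classification as label smoothing (Szegedy et al., 2016) and logit adjustment (Menon et al., 2021).*

The generator of GARNet does not minimize $J$. It maximizes a second ListNet objective whose target gives the generated sample some weight $\gamma\in(0,1)$. Up to terms independent of $P_g$, its payoff is $\mathbb E\,H(R(x_g))$, where

$$H(\rho)=\gamma\rho-\mathbb E\log\Big(e^\rho+\sum_{j=1}^Te^{R(s^j)}\Big).$$

The discrepancy persists in this game.

**Proposition 10** *If $\gamma\ge\tau$, and in particular if $\gamma\ge1/2$, then $(R^*,P^*)$ is a Nash equilibrium. If $T\ge3$, $q_1>\dots>q_T$ and the $s^i$ are independent, then no pair $(R,P_u)$ is a Nash equilibrium, for any $\gamma$.*

**Proof** The equation for $\tau$ and the inequality $t_1>\tau$ give $\tau-t_0\le1-t_0-\tau$, so $\tau\le1/2$. For $R=R^*$, Eq. (10) gives $H'(\rho)\ge\gamma-\tau\ge0$ on $\rho\le0$. Thus $P^*$ is a best response to $R^*$. By Theorem 3(c), $R^*$ is a best response to $P^*$.

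Now let $R$ maximize $J(\cdot,P_u)$, and define

$$W_0(\rho)=\mathbb E\frac{e^\rho}{e^\rho+\sum_je^{R(s^j)}},\qquad W_i(\rho)=\mathbb E\frac{e^\rho}{e^\rho+e^{R(x_g)}+\sum_{j\ne i}e^{R(s^j)}}.$$

Differentiate $J$ in the directions $\mathbf 1_B$ with $B\subseteq\mathcal X_i$. Since $t_i+t_0q_i=q_i$, we obtain

$$q_i=W_i(R(x))+q_iW_0(R(x))\quad\text{for }P_i\text{-almost every }x.$$

The right side is strictly increasing in $R(x)$, so $R$ equals a constant $\rho_i$ almost everywhere under $P_i$. If $\rho_i=\rho_j$, then $W_i=W_j$, and the equation gives $q_i=q_j$ because $W_0<1$. The $T$ constants are therefore distinct.

For $P_u$ to be a best response, $H$ would have to take the same value at all of them. A strictly concave function cannot do so at three points. ■

### 4.2 Given Partial Preferences

We now draw a length $l\le T$, then a uniformly random set $I$ of $l$ classes, and then one sample from $P_i$ for each $i\in I$. The list is ordered by class. Let $\mu_i$ be the expected target weight received by class $i$, counted as zero when $i\notin I$.

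**Theorem 11** *(i) For ListNet there is $\theta>0$ such that $P^*\propto\sum_i(\mu_i-\theta)_+P_i$.*

*(ii) For a fixed length $l$, a mixture $\sum_ip_iP_i$ with all $p_i>0$ is learnable if and only if $p_i$ is a polynomial in $i$ of degree at most $l-1$. In particular, if $l<T$, no regular loss learns the mixture with weights proportional to $e^{-di}$, $d>0$.*

**Proof** (i) Take a maximizer of $F$ over $\mathcal R$. By Jensen's inequality given $I$, replacing it on each class by its mean $\rho_i$ gives another maximizer $R$. Then

$$c_RP^*=\sum_i(\mu_i-\nu_i)P_i,\qquad\nu_i=\mathbb E\frac{\mathbf 1\{i\in I\}\,e^{\rho_i}}{1+\sum_{j\in I}e^{\rho_j}}.$$

To compare $\nu_i$ and $\nu_j$, consider separately the sets containing both indices, and pair the sets containing exactly one by exchanging $i$ and $j$. This shows that $\rho_i=\rho_j$ implies $\nu_i=\nu_j$, and that $\rho_i<\rho_j$ implies $\nu_i<\nu_j$.

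By Theorem 3(c), some classes have $\rho_i=0$. They share a value $\nu_i=\theta>0$ and satisfy $\mu_i\ge\theta$. Every other class has $\mu_i=\nu_i<\theta$. Hence $\mu_i-\nu_i=(\mu_i-\theta)_+$ for all $i$.

(ii) Class $i$ occupies position $j$ with probability $\binom{i-1}{j-1}\binom{T-i}{l-j}/\binom Tl$. This is a polynomial in $i$ of degree $l-1$ that vanishes at $i=1,\dots,j-1$ and not at $i=j$. These $l$ polynomials are therefore a basis of the polynomials of degree at most $l-1$, and Proposition 6 applies. Finally, the $l$-th finite difference of $e^{-di}$ is defined when $l<T$ and is nonzero. ■

## 5. Preferences w.r.t. a Continuous Property

We draw a length $l$ and then independent items $X_1,\dots,X_l$ from a data distribution $P$. An annotator orders them by any rule, possibly random. Let $h$ be the density of $\mathbb E\sum_{j\ge1}t_j\delta_{s^j}$ with respect to $P$. After normalization, $hP$ is the analogue of $P_u$.

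**Theorem 12** *For ListNet under condition (5), there is a threshold $\theta$ such that*

$$\frac{dP^*}{dP}=\frac{(h-\theta)_+}{\int(h-\theta)_+\,dP},\qquad\theta\ge\mathbb E\frac l{l+1},\qquad\int(h-\theta)_+\,dP\ge\frac1{L+1}-\varepsilon.\tag{11}$$

**Proof** Let $R$ maximize $F$ over $\mathcal R$, and define the strictly increasing function

$$\psi(\rho)=\mathbb E\frac{l\,e^\rho}{1+e^\rho+\sum_{j=2}^le^{R(X_j)}}.$$

The softmax weight of an item does not depend on how the list is ordered. By Theorem 3(c), $c_RP^*$ therefore has density $h-\psi(R)$, which is nonnegative and vanishes on $\{R<0\}$.

Put $\theta=\psi(0)$. Almost everywhere, $h\ge\theta$ on $\{R=0\}$ and $h=\psi(R)<\theta$ on $\{R<0\}$. Thus $h-\psi(R)=(h-\theta)_+$. The two inequalities follow from $R\le0$ and $c_R\ge c$, respectively. ■

Suppose next that the annotator sorts by a real property $o(x)$ whose distribution under $P$ has no atoms. Let $U(x)=P\{x':o(x')\le o(x)\}$ be the quantile of $x$.

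**Corollary 13** *Fix the length $l$.*

*(i) For ListNet with arithmetic scores satisfying (5), $dP^*/dP\propto\big((U+e^{-d}(1-U))^{l-1}-\theta'\big)_+$ for some $\theta'>0$.*

*(ii) A distribution with positive density with respect to $P$ is learnable if and only if that density is a polynomial in $U$ of degree at most $l-1$.*

**Proof** The item $s^j$ has density $l\binom{l-1}{j-1}U^{l-j}(1-U)^{j-1}$. Summing with weights $t_j=t_1e^{-d(j-1)}$ gives $h=lt_1(U+e^{-d}(1-U))^{l-1}$, and Theorem 12 proves (i). These densities are multiples of the Bernstein basis polynomials of degree $l-1$, so Proposition 6 proves (ii). ■

**Example.** For pairs, $h=2t_2+2(t_1-t_2)U$, so $P^*$ has density proportional to $(U-u_0)_+$. Eq. (11) gives $u_0\ge(\frac13-t_2)/(t_1-t_2)$. When $u_0\ge0$, it also gives $(t_1-t_2)(1-u_0)^2\ge\frac13-t_0$. For the scores $(15,10,0)$ used by Yao et al., it follows that $0.33<u_0<0.42$. The lowest $33\%$ of the data then receives no mass, while the density is positive on the highest $58\%$.

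## 6. Discussion on the Scope of the Results

Our results concern the population game with unrestricted rankers and generators, which is also the setting of the theorem that they extend. They make no claim about the convergence of gradient training. Yao et al. (2024) report class proportions close to $q$ for trained neural networks. Corollary 8 and Proposition 10 show that equilibrium of the population game cannot explain this observation when $d$ is small. We have not determined whether network capacity, regularization or training dynamics explains it.

For full preferences the threshold is explicit. In Theorems 11 and 12 it is determined by the maximizer of $F$, and we have no closed form for it.

## 7. Conclusion

Adversarial ranking defines an exact divergence for every regular loss and every distribution of lists of bounded length. Its target is obtained from the normalized gradient of one concave problem. For ListNet with the sampling schemes studied here, the target is a thresholded form of the preferred distribution. Given full preferences, a small change of the loss removes this distortion. Given shorter lists, their length limits which distributions of full support any regular loss can learn. Restricted rankers and rankers with several outputs remain open.

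## Appendix A. Proof of Theorem 3

**Proof** A finite concave function is locally Lipschitz. Its gradient is continuous on the set where it exists. Hence all quantities in Eq. (6) are well defined, and $F^*$ is finite because $\Phi$ is bounded above.

For each ranker, $x\mapsto\mathbb E\,\Phi(R(x),R(s))$ is bounded and measurable. Integrating it against $Q$ defines $J(R,Q)$, and hence $V(Q)$, for every *finitely additive* probability measure $Q$.

**#1 For every $R\in\mathcal R$ and every finitely additive probability measure $Q$,**

$$V(Q)\ge F(R)+\Gamma\big(\mathrm{TV}(Q_R,Q)\big).\tag{12}$$

Fix a measurable set $B$ and $0<\alpha\le\alpha_0$, and put $R'=R+\alpha\mathbf 1_B$. For a point $x$ and a list $s$, let

$$r=(0,R(s)),\qquad v=\big(\mathbf 1_B(x),\mathbf 1_B(s^1),\dots,\mathbf 1_B(s^l)\big),\qquad\lambda=-R(x).$$

Then $(R'(x),R'(s))=r+\alpha v-\lambda e_0$. By (R3) and then (R2),

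$$\Phi(R'(x),R'(s))\ge\Phi(r+\alpha v)\ge\Phi(r)+\alpha\nabla\Phi(r)\cdot v-\alpha\omega(\alpha).$$

Averaging over $s$ and then integrating over $x$ gives

$$V(Q)\ge J(R',Q)\ge F(R)+\alpha c_R\big(Q_R(B)-Q(B)\big)-\alpha\omega(\alpha).$$

Both measures have total mass one, so the supremum of $Q_R(B)-Q(B)$ over $B$ is $\mathrm{TV}(Q_R,Q)$. Taking this supremum, using $c_R\ge c$, and optimizing over $\alpha$ proves Eq. (12).

**#2 Some finitely additive probability measure $P^*$ has $V(P^*)\le F^*$.**

We use the following form of the minimax theorem of Fan (1953). Let $\mathcal K$ be a compact convex subset of a Hausdorff topological vector space, and let $\mathcal C$ be a convex set. If $J:\mathcal C\times\mathcal K\to\mathbb R$ is concave in its first argument, and convex and lower semicontinuous in its second, then $\min_{\mathcal K}\sup_{\mathcal C}J=\sup_{\mathcal C}\min_{\mathcal K}J$.

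Let $\mathcal C$ be the space of rankers with the supremum norm, and let $\mathcal K$ be the set of finitely additive probability measures. By the Banach–Alaoglu theorem, $\mathcal K$ is weak-* compact in the dual of $\mathcal C$. Our $J$ is concave in $R$, and affine and weak-* continuous in $Q$. Hence some $P^*\in\mathcal K$ satisfies $V(P^*)=\sup_R\min_QJ(R,Q)$.

Given a ranker $R$, choose points $x_n$ with $R(x_n)\to\sup R$. By bounded convergence, translation invariance and (R1),

$$\min_QJ(R,Q)\le\lim_nJ(R,\delta_{x_n})=F(R-\sup R)\le F\big(\max(R-\sup R,-\Lambda)\big)\le F^*.$$

Thus $V(P^*)\le F^*$.

**#3 Parts (a) and (b).**

Let $R_n\in\mathcal R$ be any sequence with $F(R_n)\to F^*$. By Eq. (12) and step #2,

$$\Gamma\big(\mathrm{TV}(Q_{R_n},P^*)\big)\le F^*-F(R_n)\to0.$$

Since $\Gamma$ is nondecreasing and positive away from zero, $\mathrm{TV}(Q_{R_n},P^*)\to0$.

Each $Q_{R_n}$ is countably additive. If $B_k\downarrow\emptyset$, it follows that $\limsup_kP^*(B_k)\le\mathrm{TV}(Q_{R_n},P^*)$ for every $n$. Hence $P^*(B_k)\to0$, and $P^*$ is countably additive.

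Letting $n\to\infty$ in Eq. (12) gives

$$V(P_g)\ge F^*+\Gamma\big(\mathrm{TV}(P^*,P_g)\big)\quad\text{for every }P_g.$$

Together with step #2, this shows that $V(P^*)=F^*$ and that every other distribution has a strictly larger value.

**#4 Every maximizing sequence tends to zero in $P^*$-probability. Part (e).**

Fix $\eta>0$ and put $B_n=\{R_n\le-\eta\}$. For $0<\alpha\le\min(\eta,\alpha_0)$, the ranker $R_n+\alpha\mathbf 1_{B_n}$ lies in $\mathcal R$. Condition (R2) with $v_0=0$ gives

$$F^*\ge F(R_n+\alpha\mathbf 1_{B_n})\ge F(R_n)+\alpha c_{R_n}Q_{R_n}(B_n)-\alpha\omega(\alpha).$$

Therefore $\limsup_nQ_{R_n}(B_n)\le\omega(\alpha)/c$. Letting $\alpha\downarrow0$ and using (b), we obtain $P^*(B_n)\to0$.

Suppose $m\ll P^*$. Since $m$ is finite, $m(B_n)\to0$ as well. Thus $R_n(s)\to0$ in probability. As $\Phi$ is continuous and bounded above,

$$F^*=\lim_nF(R_n)\le0=F(0).$$

The constant sequence $0$ is then maximizing, and (b) gives $P^*=Q_0$.

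**#5 Parts (c) and (d).**

If $R$ maximizes $F$ over $\mathcal R$, apply steps #3 and #4 to the constant sequence $R$. This gives $Q_R=P^*$ and $P^*(R=0)=1$.

Conversely, suppose $Q_R$ is a probability measure concentrated on $\{R=0\}$. Then $J(R,Q_R)=F(R)$. For any ranker $R'$, the tangent inequality for $\Phi$ at $(0,R(s))$ gives

$$J(R',Q_R)\le F(R)-c_R\int(R'-R)\,dQ_R+\mathbb E\sum_{j=1}^l\partial_j\Phi(0,R(s))\,(R'-R)(s^j)=F(R),$$

where the equality is the definition of $Q_R$. Hence $V(Q_R)=F(R)\le F^*\le V(Q_R)$. It follows that $R$ maximizes $F$ over $\mathcal R$, that $Q_R=P^*$, and that $R$ maximizes $J(\cdot,P^*)$.

If $\Lambda<\infty$, the image of $\mathcal R$ in $L^2(m)$ is closed, bounded and convex, hence weakly compact. On this set $F$ is concave and Lipschitz, hence weakly upper semicontinuous. It therefore attains its maximum, which completes (c).

Under the assumptions of (d), condition (R1) gives $V(P_g)=J(R,P_g)=F(R-\sup R)\le F^*$. By (a), $P_g=P^*$. ■
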